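# A Safe Shortcut to Variational Tightness: Dependent Samples That Are Never Worse than Independent Ones and Square Their Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighted variational inference bounds a log-likelihood by the expected logarithm of an average of $K$ weights. Mattei and Frellsen (2022) proved that negatively dependent weights tighten this bound, and asked how the dependence should be designed. The difficulty is that one couples the samples, whereas the weights also depend on the model. We show that a coupling is at least as good as independence for every model exactly when it is no more likely to miss any given set. Antithetic sampling, Latin hypercubes and scrambled nets fail this test. Stratified and determinantal sampling pass it, but no repulsive sampler can beat the rate $K^{-1-2/d}$ on smooth models in dimension $d$. Our main result is a coupling of $K$ equally weighted samples that never gives a looser bound than $K$ independent samples, and whose gap on smooth models is $O(K^{-2}\log K)$ instead of order $K^{-1}$. With one extra sample, the result holds for any bounded kernel, with constants independent of the dimension. At this level of generality, the rate is optimal up to the logarithm.

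## 1 Introduction

The likelihood of a latent variable model is an integral, and is usually intractable. A *Monte Carlo objective* (MCO) replaces it by a positive unbiased estimate and takes the expected logarithm. The standard example is the importance weighted (IWAE) bound of Burda et al. (2016), which averages $K$ independent weights. Its gap to the log-likelihood is of order $1/K$ at best.

Several authors have tried to do better by correlating the samples (Klys et al., 2018; Huang et al., 2019; Domke and Sheldon, 2019). Mattei and Frellsen (2022) gave this practice a non-asymptotic justification: if the weights decrease in the supermodular order, then their average decreases in the convex order, and the bound improves. They also showed that variance reduction alone guarantees nothing. They noted that their hypothesis is hard to verify, and left open the design of suitably correlated proposals.

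The obstacle is that a coupling of the samples can make the weights negatively dependent for one model and positively dependent for another. The weight function changes with every data point and every gradient step, and may have infinite variance. So we ask: *can samples be correlated so that the bound is never worse, whatever the model, and much better when the model is regular?*

We prove that they can. For smooth models, the gap of order $1/K$ can be squared, up to a logarithm, in any dimension and without any loss on any other model.

### 1.1 Contributions and outline

Section 2 sets up the problem and reviews earlier work. We then proceed as follows.

- Section 3 characterises when one sampler gives a tighter bound than another for all models (Theorem 1). It also shows that the convex and supermodular orders cannot provide such a comparison.
- Section 4 shows that repulsive samplers, which include the classical samplers that are never worse than independence, suffer from the curse of dimensionality.
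- Section 5 contains the main result (Theorem 2): a sampler that is never worse than independence and has a quadratic rate. The guarantee also covers the variance and all exponential moments of every integrand, so it applies to Monte Carlo integration in general.

## 2 Monte Carlo objectives with dependent samples

### 2.1 Setting and notation

Let $q$ be an atomless probability measure on $\mathbb R^d$, and write $q(f)=\int f\,dq$. One may think of $q$ as the proposal, or as the fixed noise from which a reparametrised proposal is generated. A *model* is a measurable weight function $w>0$ with $\mu=q(w)<\infty$. For a latent variable model, $w$ is the ratio of the joint density to the proposal density, and $\mu$ is the likelihood.

A *$K$-sampler* is a distribution $Q$ of $(z_1,\dots,z_K)$ whose marginals all equal $q$. It is *simple* if the points are almost surely distinct. We write

$$
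R(g)=\frac1K\sum_{k=1}^K g(z_k),\qquad \mathcal L(Q,w)=\mathbb E_Q[\log R(w)],\qquad \mathcal G(Q,w)=\log\mu-\mathcal L(Q,w).
$$

The gap $\mathcal G$ is nonnegative by Jensen's inequality. For independent points we write $\mathcal L_K(w)$ and $\mathcal G_K(w)$. We also use the generating functional

$$
P_Q(f)=\mathbb E_Q\Big[\prod_{k=1}^K f(z_k)\Big].
$$

Densities and $L^p$ norms are taken with respect to $q$ unless stated otherwise.

**Definition 1.** A sampler $Q$, with any number of points, is *$K$-safe* if, for all measurable $g:\mathbb R^d\to\mathbb R$,

$$
\mathbb E_Q\big[e^{R(g)}\big]\le q\big(e^{g/K}\big)^K. \tag{1}
$$

A $K$-sampler that is $K$-safe is called *safe*. Equivalently, $P_Q(f)\le q(f)^K$ for all $f\ge0$.

The right-hand side of (1) is the value for $K$ independent points. Every Chernoff bound for independent sampling therefore holds for a $K$-safe sampler, with the same constants. The following comparisons hold too.

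**Lemma 1.** *If $Q$ is $K$-safe, then $\mathcal L(Q,w)\ge\mathcal L_K(w)$ for every model $w$, and $\operatorname{Var}_Q R(g)\le \operatorname{Var}_q(g)/K$ for every $g\in L^2$.*

*Proof.* We have $\log r=\int_0^\infty(e^{-t}-e^{-tr})\,dt/t$, and the integrand has the sign of $r-1$. Since $R(w)$ is integrable, Tonelli's theorem applied to the positive and negative parts gives, in $[-\infty,\infty)$,

$$
\mathcal L(Q,w)=\int_0^\infty\Big(e^{-t}-\mathbb E_Q\big[e^{-tR(w)}\big]\Big)\frac{dt}t. \tag{2}
$$

Now apply (1) to $-tw$. For the variance, apply (1) to $tg$ with $g$ bounded, and expand at $t=0$. The inequality extends to $L^2$ because the marginals equal $q$. ∎

### 2.2 A short account of earlier work

Domke and Sheldon (2019) developed MCOs based on antithetic, stratified, Latin hypercube and quasi-Monte Carlo sampling. Goldstein et al. (2011) compared stratified estimators in the convex order, under restrictions such as monotonicity of the integrand. The comparison behind (2) is the classical Laplace transform order (Shaked and Shanthikumar, 2007, Section 5.A). On finite sets, the inequality $P_Q(f)\le q(f)^K$ is the *entropic independence* of Anari et al. (2022).

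A variance of order $K^{-2}$, up to logarithms, is not new in itself. It is achieved by randomised quasi-Monte Carlo, and by discrepancy-based methods such as online thinning (Dwivedi et al., 2019), kernel thinning (Dwivedi and Mackey, 2024) and the method of Bansal and Jiang (2025).

Some variance reduction methods also come with guarantees for arbitrary integrands. Owen (1997) showed that scrambled $(0,m,d)$-nets have at most $e$ times the independent variance. He also showed that a Latin hypercube with $K+1$ points has at most the variance of $K$ independent points. Bansal (2019) and Harshaw et al. (2024) trade balance against worst-case concentration. These guarantees do not order MCOs, and Example 2 shows that both of Owen's samplers can be arbitrarily worse than the IWAE bound. To our knowledge, no earlier sampler combines the quadratic rate with (1) in general dimension.

### 2.3 Warm-up: two safe samplers

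**Example 1 (stratified and determinantal sampling).** Split $\mathbb R^d$ into sets $B_1,\dots,B_K$ of mass $1/K$. Draw one point independently in each, and order the points at random. By the inequality of arithmetic and geometric means,
$$P_Q(f)=\prod_k Kq(f1_{B_k})\le q(f)^K.$$

Next, let $h_1,\dots,h_K$ be orthonormal in $L^2$, with $\sum_k|h_k|^2=K$. The determinantal sampler with density $|\det(h_j(z_k))|^2/K!$ satisfies $P_Q(f)=\det\big(q(fh_j\bar h_k)\big)_{j,k}$. This matrix is positive semidefinite with trace $Kq(f)$, so again $P_Q(f)\le q(f)^K$.

## 3 Which samplers tighten every bound?

### 3.1 The rarer the holes, the tighter the bound

**Theorem 1 (comparison for all models).** *For simple $K$-samplers $Q$ and $Q'$, the following are equivalent.*

1. *$\mathcal L(Q,w)\ge\mathcal L(Q',w)$ for every model $w$.*
2. *$Q(A^K)\le Q'(A^K)$ for every Borel set $A$.*
3. *$P_Q(f)\le P_{Q'}(f)$ for every measurable $f\ge 0$.*

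*In particular, a simple $K$-sampler is never worse than the IWAE bound if and only if it is safe.*

Condition 2 says that $Q$ is no more likely than $Q'$ to miss the complement of $A$. The link between void probabilities and generating functionals is familiar for point processes; see Błaszczyszyn and Yogeshwaran (2015) for comparisons with the Poisson process.

*Proof.* Let $w_t$ equal $e^{-t}$ on $A$ and $1$ elsewhere. Unless all points lie in $A$, we have $1/K\le R(w_t)\le1$. Hence

$$
\mathcal L(Q,w_t)=-t\,Q(A^K)+O(1)\qquad(t\to\infty), \tag{3}
$$

so 1 implies 2.

Assume 2, and let $f:\mathbb R^d\to[0,1]$ be continuous. Form a random set $A$ by keeping each dyadic cube of side $2^{-m}$ independently, with probability equal to the value of $f$ at its centre. Distinct points eventually lie in distinct cubes. By dominated convergence, the average of $Q(A^K)$ over $A$ therefore tends to $P_Q(f)$ as $m\to\infty$. The same holds for $Q'$, so $P_Q(f)\le P_{Q'}(f)$.

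On $[0,1]$-valued functions, both functionals are $K$-Lipschitz for the $L^1$ norm. Condition 3 follows by density, scaling and monotone convergence. Finally, 3 implies 1 by (2), with $f=e^{-tw/K}$. ∎

### 3.2 Familiar samplers that fail

By (3), a sampler that violates condition 2 loses arbitrarily many nats on some model. This remains true when the two samplers have different sizes.

**Example 2 (three unsafe samplers).**

- Take $K/2$ independent antithetic pairs $(z,-z)$, with $q$ symmetric. For symmetric $A$, we have $Q(A^K)=q(A)^{K/2}$.
- Take a Latin hypercube in $[0,1]^d$, with $d\ge2$. Let $A$ be the union of the $K$ diagonal cells of the grid of mesh $1/K$. Then $q(A)=K^{1-d}$ and $Q(A^K)=(K!)^{1-d}$. For $K\ge3$, this exceeds even $q(A)^{K-1}$.
- Apply nested uniform scrambling in base $\beta$ to a net of $K=\beta^m$ points, with $d\ge2$. The occupied cells of the same grid are determined by $d(K-1)/(\beta-1)$ permutations of $\beta$ digits. So some set $A$ with $q(A)\le K^{1-d}$ has $Q(A^K)\ge e^{-cK}$, where $c$ depends only on $d$ and $\beta$. On some models, the net is therefore beaten by $O(K/\log K)$ independent points.

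### 3.3 Could the convex order do the job?

For a fixed model, the convex order is a useful sufficient condition. Asking for it under all models leaves nothing to compare.

**Proposition 1.** *Let $Q,Q'$ be simple $K$-samplers. Suppose that, for every model, the law of $R(w)$ under $Q$ is smaller in the convex order than its law under $Q'$. Then the unordered sample has the same law under $Q$ and $Q'$.*

*Proof.* Let $f:\mathbb R^d\to[0,1]$ be continuous. Build a random model that is constant on dyadic cubes, with independent values. On a cube with centre $x$, it equals $1$ or $3$ with probability $f(x)/2$ each, and $2$ otherwise.

Average over this model and let the mesh tend to zero. The law of $KR(w)$ converges to that of $X=\sum_k\xi_k$. Given the points, the $\xi_k$ are independent and follow the above law with $x=z_k$. The convex order passes to this limit, since $X$ takes finitely many values.

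Under both samplers, $\mathbb E[X^2]=4K^2+Kq(f)$. Both functions $x^2\pm1_{\{x=K\}}$ are convex on $\{K,\dots,3K\}$. Hence $\mathbb P(X=K)$ is the same under both samplers, that is, $2^{-K}P_Q(f)=2^{-K}P_{Q'}(f)$. As before, this equality extends to all bounded $f\ge0$. Polarisation shows that the symmetrised laws coincide. ∎

Supermodular ordering of the weights implies convex ordering of their average (Mattei and Frellsen, 2022, Section 4). So Proposition 1 applies to the supermodular order as well.

## 4 Repulsion and the curse of dimensionality

Call a simple sampler *repulsive* if the numbers of points in any two disjoint Borel sets have nonpositive covariance. This covers both samplers of Example 1, and every simple sampler whose counts are negatively associated.

We will use the following consequence of Taylor's formula. If $1\le w\le2$, then

$$
\tfrac18\operatorname{Var}_QR(w)\le\mathcal G(Q,w)\le\tfrac12\operatorname{Var}_QR(w). \tag{4}
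$$

**Proposition 2 (repulsion is not enough).** *Let $q$ be uniform on $[0,1]^d$, and let $Q$ be a repulsive $K$-sampler. For some coordinate $l$, the model $w(z)=1+z^{(l)}$ satisfies*

$$
\mathcal G(Q,w)\ge\frac{(2K)^{-2/d}}{64\pi e\,K}.
$$

*Proof.* Let $\gamma=K^2\,q\otimes q-\sum_{j\ne k}\operatorname{Law}(z_j,z_k)$. For disjoint $A$ and $B$, the number $\gamma(A\times B)$ is minus the covariance of the counts. The diagonal has no mass, so $0\le\gamma\le K^2q\otimes q$. Both marginals of $\gamma$ equal $Kq$, and therefore

$$
K^2\operatorname{Var}_QR(g)=Kq(g^2)-\int g(x)g(y)\,d\gamma=\frac12\int\big(g(x)-g(y)\big)^2d\gamma .
$$

Put $r^2=d(2K)^{-2/d}/(2\pi e)$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}=1/(2K)$. So at least half of the total mass $K$ of $\gamma$ lies on $\{|x-y|>r\}$.

Summing the identity over the $d$ coordinate functions gives at least $Kr^2/4$. One coordinate contributes at least a fraction $1/d$ of this, and (4) concludes. ∎

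For these linear models, the IWAE gap is at most $1/(24K)$. Repulsion thus gains at most a constant factor until $K$ is exponential in $d$. To do substantially better, a sampler must correlate some regions positively.

## 5 A safe sampler with a quadratic rate

We measure regularity with a measurable positive semidefinite kernel $\kappa$ such that $\kappa(z,z)\le1$. Its reproducing kernel Hilbert space $H$ is assumed separable. We write $\varphi(z)=\kappa(z,\cdot)$, so that $\|\varphi(z)\|\le1$ and $g(z)=\langle g,\varphi(z)\rangle$ for $g\in H$. Norms without a subscript are those of $H$.

**Theorem 2 (never worse, and quadratically faster).** *There is an absolute constant $C$ such that the following holds for all $q$, $\kappa$ and $K\ge2$.*

*(a) There is a $K$-safe sampler $Q$ with $K+1$ points such that*

$$
\operatorname{Var}_QR(g)\le C\,\frac{\log K}{K^2}\,\|g\|^2\qquad\text{for all }g\in H.
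$$

*(b) Suppose that some map $\tilde\varphi$ with at most $M$ values satisfies $q(\|\varphi-\tilde\varphi\|^2)\le1/K$. Then there is a safe sampler $Q$ with exactly $K$ points such that*

$$
\operatorname{Var}_QR(g)\le C\,\frac{\log (MK)}{K^2}\,\|g\|^2\qquad\text{for all }g\in H.
$$

*In both cases $Q$ does not depend on the model, and $\mathcal L(Q,w)\ge\mathcal L_K(w)$ for every model $w$.*

For the models of Proposition 2, take $\kappa(x,y)=\frac4d\sum_l(x^{(l)}-\frac12)(y^{(l)}-\frac12)$ on the cube. Part (a) and (4) then give a gap of $O(dK^{-2}\log K)$. General consequences for the gap are drawn in Section 5.3.

### 5.1 A self-balancing sequence

Let $\psi:\mathbb R^d\to H$ be measurable, with $q(\psi)=0$ and $\|\psi\|\le b$, where $0<b\le1/8$. Start from $S_0=0$. Given the past, draw $z_k$ with density

$$
\frac{\big(1-\langle S_{k-1},\psi(z)\rangle\big)_+}{c(S_{k-1})},\qquad\text{and set}\quad S_k=S_{k-1}+\psi(z_k). \tag{5}
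$$

The normalising constant is $c(S)=1+q\big((\langle S,\psi\rangle-1)_+\big)\ge1$.

Each point is thus tilted against the error accumulated so far. This linear feedback is adapted from the self-balancing walk of Alweiss et al. (2021), which chooses signs of vectors and has a sub-Gaussian property similar to (7) below. Tilting the density of each new point appears in Dwivedi et al. (2019). The new ingredient is inequality (6).

**Theorem 3 (self-balancing is almost safe).** *Let $\varepsilon=\exp\big(1-1/(8b^2)\big)$. For all $K\ge1$, all measurable $f\ge0$ and all $u\in H$,*

$$
\mathbb E\Big[\prod_{k=1}^Kf(z_k)\Big]\le(1+\varepsilon)^K\,q(f)^K, \tag{6}
$$

$$
\mathbb E\big[e^{\langle u,S_K\rangle}\big]\le(1+\varepsilon)^K\,e^{\|u\|^2/2}. \tag{7}
$$

The idea is to integrate out the points backwards in time, using exponential test functions. Each integration moves the exponent by one step of gradient descent on a log-Laplace transform. That transform starts at zero and can only decrease, which gives (6). The factor $1+\varepsilon$ pays for the positive part in (5).

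*Proof.* Put $\lambda=1/(2b^2)$ and $e_u(S)=e^{\langle u,S\rangle}$. For a probability measure $\nu$ on $\mathbb R^d$, define

$$
T_\nu V(S)=\int\big(1-\langle S,\psi\rangle\big)_+V(S+\psi)\,d\nu,\qquad \Lambda_\nu(u)=\log\int e^{\langle u,\psi\rangle}d\nu .
$$

Let $\nu_u=e^{\langle u,\psi\rangle-\Lambda_\nu(u)}\nu$ be the tilted measure, and let $a_\nu(u)=\int\psi\,d\nu_u$, which is the gradient of $\Lambda_\nu$. If $f$ is a density and $\nu=fq$, then $c\ge1$ gives

$$
\mathbb E\Big[e_u(S_K)\prod_{k=1}^Kf(z_k)\Big]\le T_\nu^Ke_u(0). \tag{8}
$$

The key computation is

$$
\begin{aligned}
\int\big(1-\langle S,\psi\rangle\big)e_u(S+\psi)\,d\nu
&=e^{\Lambda_\nu(u)}\big(1-\langle S,a_\nu(u)\rangle\big)e_u(S)\\
&\le e^{\Lambda_\nu(u)}\,e_{u-a_\nu(u)}(S).
\end{aligned}\tag{9}
$$

To handle the positive part, we use two inequalities valid for all real $x$:

$$
(1-x)_+\le1-x+e^{\lambda(x-1)},\qquad(1-x)_+\le\tfrac12e^{1-2x}. \tag{10}
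$$

*Step 1: a rough bound.* We show that, for all $\nu$, $u$ and $n\ge0$,

$$
T_\nu^ne_u(0)\le(1+\varepsilon)^n\,e^{\Phi(u)},\qquad\text{where } \Phi(u)=\tfrac12\|u+a\|^2 \text{ and } a=a_\nu(0). \tag{11}
$$

This is clear for $n=0$. Fix $u$, and let $A=\{z:\langle u,\psi(z)\rangle\le1/2\}$, $p=\nu(A^c)$ and $\sigma=\nu(\cdot\mid A)$. Use the first inequality of (10) on $A$ and the second on $A^c$, then apply (9) to $\sigma$. This gives

$$
\begin{aligned}
T_\nu e_u\le{}&(1-p)\,e^{\Lambda_\sigma(u)}e_{u-a_\sigma(u)}
+\int_Ae^{\langle u,\psi\rangle-\lambda}\,e_{u+\lambda\psi}\,d\nu\\
&+\int_{A^c}\tfrac12e^{1+\langle u,\psi\rangle}\,e_{u-2\psi}\,d\nu,
\end{aligned}\tag{12}
$$

where the first term is absent if $p=1$.

The operator $T_\nu$ is positive. For the induction step, it therefore suffices to show that the right-hand side of (12) is at most $1+\varepsilon$ when each function $e_v$ is replaced by the number $e^{\Phi(v)-\Phi(u)}$. We treat the three terms in turn.

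For the first term, let $D=\mathrm{KL}(\sigma_u\|\sigma)=\langle u,a_\sigma(u)\rangle-\Lambda_\sigma(u)$. Expanding the squares gives

$$
\Lambda_\sigma(u)+\Phi\big(u-a_\sigma(u)\big)-\Phi(u)=-D+\tfrac12\|a_\sigma(u)-a\|^2-\tfrac12\|a\|^2 .
$$

Pinsker's inequality gives $\|a_\sigma(u)-a_\sigma(0)\|\le b\sqrt{2D}$. Also $\|a_\sigma(0)-a\|\le2bp$. The last display is therefore at most $-D+2b^2D+4b^2p^2\le p^2/16$. So the first term contributes at most
$$(1-p)e^{p^2/16}\le(1-p)(1+0.1p)\le1-0.9p.$$

In the second term, $\langle u,\psi\rangle\le1/2$, and the logarithm of the integrand is

$$
(1+\lambda)\langle u,\psi\rangle-\lambda+\lambda\langle a,\psi\rangle+\tfrac12\lambda^2\|\psi\|^2
\le\tfrac12-\tfrac\lambda2+\lambda b^2+\tfrac12\lambda^2b^2=\log\varepsilon .
$$

In the third term, $\langle u,\psi\rangle>1/2$, and the integrand is

$$
\tfrac12\exp\big(1-\langle u,\psi\rangle-2\langle a,\psi\rangle+2\|\psi\|^2\big)\le\tfrac12e^{1/2+1/16}<0.9 .
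$$

The total is at most $(1-0.9p)+\varepsilon+0.9p=1+\varepsilon$, which proves (11). For $\nu=q$ we have $a=0$, so (7) follows from (8).

*Step 2: following the gradient descent.* By homogeneity, it suffices to prove (6) when $f$ is a density. Let $\nu=fq$, and define

$$
\theta_0=0,\qquad\theta_{j+1}=\theta_j-a_j,\qquad a_j=a_\nu(\theta_j).
$$

Under $\nu_{\theta_j}$, the variable $\langle a_j,\psi\rangle$ has mean $\|a_j\|^2$ and absolute value at most $b\|a_j\|$. Hoeffding's lemma gives

$$
\Lambda_\nu(\theta_{j+1})-\Lambda_\nu(\theta_j)=\log\int e^{-\langle a_j,\psi\rangle}d\nu_{\theta_j}\le-\Big(1-\frac{b^2}2\Big)\|a_j\|^2\le0 .
$$

Hence $\Lambda_\nu(\theta_j)\le0$ for all $j$. By (9) and the first inequality of (10),

$$
T_\nu e_{\theta_j}\le e_{\theta_{j+1}}+e^{-\lambda}\int e_{\theta_j+\lambda\psi(z)}\,d\nu_{\theta_j}(z). \tag{13}
$$

Since $e_\theta(S_n)=\prod_{k\le n}e^{\langle\theta,\psi(z_k)\rangle}$, we have the identity
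$$T_\nu^ne_{\theta+u}(0)=e^{n\Lambda_\nu(\theta)}\,T_{\nu_\theta}^ne_u(0).$$
Applying (11) to the measure $\nu_{\theta_j}$ therefore yields, for every $z$,

$$
e^{-\lambda}\,T_\nu^ne_{\theta_j+\lambda\psi(z)}(0)\le(1+\varepsilon)^n\,e^{-\lambda+(\lambda+1)^2b^2/2}\le\varepsilon(1+\varepsilon)^n .
$$

Now apply $T_\nu^{K-j-1}$ to (13) and evaluate at $0$:

$$
T_\nu^{K-j}e_{\theta_j}(0)\le T_\nu^{K-j-1}e_{\theta_{j+1}}(0)+\varepsilon(1+\varepsilon)^{K-j-1}.
$$

Sum over $j=0,\dots,K-1$ and use $e_{\theta_K}(0)=1$. We obtain
$$T_\nu^Ke_0(0)\le1+\varepsilon\sum_{n<K}(1+\varepsilon)^n=(1+\varepsilon)^K.$$
Together with (8), this is (6). ∎

### 5.2 From almost safe to safe

Taking $b^{-2}$ of order $\log K$ makes $\varepsilon$ smaller than any prescribed power of $1/K$. Two defects remain: the marginals are not exactly $q$, and the constant in (6) is not exactly one. The next two lemmas deal with them. Their proofs are in Appendix A.

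**Lemma 2 (exact marginals).** *Let $n\ge2$ and $0<\eta\le(4n)^{-3}$. Let $\varphi$ be any measurable map into the unit ball of $H$. There is an $n$-sampler $Q$, whose density depends only on $\varphi(z_1),\dots,\varphi(z_n)$, such that*

$$
P_Q(f)\le(1+\eta)\,q(f)^n\qquad\text{for all }f\ge0, \tag{14}
$$

$$
\operatorname{Var}_QR\big(\langle g,\varphi\rangle\big)\le\frac{160\log(2en^3/\eta)}{n^2}\,\|g\|^2\qquad\text{for all }g\in H. \tag{15}
$$

**Lemma 3 (the defect is quadratic).** *Let $n\ge2$ and $0<\eta\le(4n)^{-3}$. If an $n$-sampler $Q$ satisfies (14), then every density $f$ satisfies*

$$
P_Q(f)\le1+(10n)^3\,\eta^{1/9}\,\big\|\sqrt f-1\big\|_2^2 .
$$

*Proof of Theorem 2.* (a) Apply Lemma 2 with $n=K+1$ and $\eta=(10n)^{-27}$. The variance bound is (15).

Let $f>0$ be a density, and put $s=\|\sqrt f-1\|_2$. Lemma 3 gives

$$
P_Q(f)\le1+s^2\le\Big(1-\frac{s^2}2\Big)^{-2}=q\big(\sqrt f\big)^{-2}\le q\big(f^{1+1/K}\big)^K .
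$$

The last step compares the power means of $f$ of orders $-1/2$ and $1/K$ under the measure $fq$. Both $P_Q(f)$ and $q(f^{1+1/K})^K$ are homogeneous of degree $K+1$, so the inequality between them holds for every integrable $f>0$. Taking $f=e^{g/(K+1)}$ proves (1) whenever its right-hand side is finite.

(b) Projecting $\tilde\varphi$ onto the unit ball does not increase its error. Call its level sets *cells*, and put $\alpha=1/(MK)$. Merge all cells of mass less than $\alpha$ into the largest cell. This changes $\tilde\varphi$ on a set of mass at most $1/K$. Now every cell has mass at least $\alpha$, and $q(\|\varphi-\tilde\varphi\|^2)\le5/K$.

Let $Q_1$ be given by Lemma 2 for $\tilde\varphi$, with $n=K$ and $\eta=(10K)^{-27}(\alpha/K)^9$. For a density $f$, let $\bar f$ be its average on each cell. The density of $Q_1$ depends only on the cells of the points. Lemma 3 and the inequality $|\sqrt x-1|\le|x-1|$ therefore give

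$$
P_{Q_1}(f)=P_{Q_1}(\bar f)\le1+\frac\alpha K\,\|\bar f-1\|_2^2 .
$$

Let $Q_2$ have density

$$
1+\alpha-\alpha\sum_{\text{cells }B}\frac{1_B(z_1)1_B(z_2)}{q(B)}
$$

with respect to $q^{\otimes K}$. This function is nonnegative, its marginals equal $q$, and
$$P_{Q_2}(f)=1-\alpha\|\bar f-1\|_2^2.$$
Hence $Q_2$ is safe, and so is $Q=(1-1/K)Q_1+Q_2/K$.

For $g\in H$, write $g=\langle g,\tilde\varphi\rangle+\langle g,\varphi-\tilde\varphi\rangle$. By (15) for $Q_1$ and Lemma 1 for $Q_2$, the sample average of the first term has variance $O(\|g\|^2\log(MK)/K^2)$ under $Q$. By Lemma 1 for $Q$, the sample average of the second has variance at most $5\|g\|^2/K^2$. This proves (b).

The last assertion of the theorem follows from Lemma 1. ∎

**An explicit case.** Let $q$ be uniform on the torus $[0,1)^d$, and let $\kappa$ be translation invariant. Take $\psi=\frac b2(\varphi-q(\varphi))$. The law of the sequence (5) is then translation invariant, so its marginals are already uniform and no correction is needed. Part (a) holds for the first $K+1$ points drawn from the densities proportional to

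$$
\Big(1-\frac{b^2}4\sum_{j<k}\big(\kappa(z_j,z)-\bar\kappa\big)\Big)_+,\qquad b^{-2}=240\log(10K+10),
$$

where $\bar\kappa=\iint\kappa\,dq\,dq$. Plain rejection sampling produces these points with $O(K^3)$ expected kernel evaluations, and no evaluation of the model.

### 5.3 Back to the variational gap

In general, a small variance does not imply a small gap, because the estimate may have a heavy tail near zero. Safety excludes this, so it also helps to turn Theorem 2 into a rate.

**Proposition 3.** *Let $w$ be a model with $\mathcal L_1(w)>-\infty$. There are $C_w<\infty$ and $\rho_w<1$ such that, for every $K$ and every $K$-safe sampler $Q$,*

$$
\mathcal G(Q,w)\le\mu^{-2}\operatorname{Var}_QR(w)+C_w\,\rho_w^K .
$$

*Proof.* We may assume $\mu=1$, so that the gap is $\mathbb E[R-1-\log R]$ with $R=R(w)$. For all $r,T>0$,

$$
r-1-\log r\le(r-1)^2+\log_+\frac1{2r},\qquad\log_+\frac1{2r}\le e^{T/2}\int_T^\infty e^{-tr}\,\frac{dt}t .
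$$

Let $F(t)=q(e^{-tw})$. Since $F'(0+)=-1$, there is $s>0$ with $\rho_w:=e^{s/2}F(s)<1$. Take $T=sK$ and use (1):

$$
\mathbb E\Big[\log_+\frac1{2R}\Big]\le e^{sK/2}\int_s^\infty F(t)^K\,\frac{dt}t\le\frac{\rho_w^K}{F(s)}\int_s^\infty F(t)\,\frac{dt}t .
$$

The last integral is at most $1+q\big(\log_+\frac1{sw}\big)$, which is finite. ∎

For $J\subseteq\{1,\dots,d\}$, let $\partial_J$ differentiate once in each coordinate of $J$. The mixed Sobolev space $H^1_{\rm mix}$ consists of the functions whose weak derivatives $\partial_Jg$ are all square integrable for Lebesgue measure. It is the reproducing kernel Hilbert space of $\kappa(x,y)=\exp(-\sum_l|x^{(l)}-y^{(l)}|)$.

**Corollary 1 (one sampler for all models).** *Suppose that $q$ has a finite first moment. There are $K$-samplers $Q_K$, depending only on $q$ and $K$, such that $\mathcal G(Q_K,w)\le\mathcal G_K(w)$ for every model and every $K$. If $\mathcal L_1(w)>-\infty$, they also satisfy the following.*

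1. *If $w\in L^2$, then $\mathcal G(Q_K,w)=o(1/K)$.*
2. *If $w$ agrees $q$-almost everywhere with a constant plus a function of $H^1_{\rm mix}$, then $\mathcal G(Q_K,w)=O(K^{-2}\log K)$.*
3. *Suppose that $q$ is standard Gaussian, that $w$ is smooth, and that $|\partial_Jw(z)|=O(e^{|z|^2/(2p)})$ for all $J$ and some $p>2$. Then $\mathcal G(Q_K,w)\le K^{-2+2/p+o(1)}$.*

The proof is in Appendix B. For comparison, the central limit theorem and Fatou's lemma give
$$\liminf_{K\to\infty}K\,\mathcal G_K(w)\ge\frac{\operatorname{Var}_q(w)}{2\mu^2}$$
for every model in $L^2$ (see also Domke and Sheldon, 2018).

Item 2 covers every smooth model when $q$ has compact support. Item 3 allows unbounded weights. For instance, a Gaussian proposal with the wrong mean for a Gaussian posterior gives log-normal weights, and then the gap is at most $K^{-2+o(1)}$.

### 5.4 Can the rate be improved?

For general kernels, only the logarithm is in question, even if safety is abandoned.

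**Proposition 4.** *For every $K$, there is a kernel with $\kappa(z,z)=1$ such that, for every $K$-sampler $Q$, some $g\in H$ with $\|g\|=1$ satisfies*

$$
\operatorname{Var}_QR(g)\ge\frac1{8K^2}\qquad\text{and}\qquad\mathcal G(Q,1+g)\ge\frac1{64K^2}.
$$

*Proof.* Split $\mathbb R^d$ into $2K$ cells of equal mass, and let $\kappa(x,y)$ indicate that $x$ and $y$ share a cell. Indicators of cells have norm one. At least $K$ cells contain no point, so some cell $B$ is missed with probability at least $1/2$. On that event, $R(1_B)$ is at distance $1/(2K)$ from its mean. Take $g=1_B$ and use (4). ∎

## 6 Conclusion

The dependence that tightens every Monte Carlo objective is characterised by void probabilities. Repulsion is the familiar way of meeting this criterion, but it gains little in high dimension. Linear feedback creates correlations of both signs. After a small correction it meets the criterion too, and it squares the rate on regular models.

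The constants in our proofs are large, and we do not claim a substantial gain when $K$ is a few dozen. We have also not studied gradient estimators. Three questions remain open:

- Can the extra point in Theorem 2(a) be removed without any dependence on $M$?
- Can a safe sampler exploit higher smoothness to go well beyond $K^{-2}$ in every dimension?
- Can the bound be made monotone in $K$ along a single self-balancing sequence, as it is for independent points?

## Appendix A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Define $b$ by $b^{-2}=8\log(2en^3/\eta)$. Then $b\le1/8$ and $\varepsilon=\eta/(2n^3)$, so $(1+\varepsilon)^n\le1+2n\varepsilon\le2$. Let $Q^\circ$ be the law of the first $n$ points of (5), with $\psi=\frac b2(\varphi-q(\varphi))$. Let $m_k$ be the density of $z_k$ under $Q^\circ$.

We first show that $m_k$ is uniformly close to one. Fix $z$ and $k\le n$, and put $x=\langle S_{k-1},\psi(z)\rangle$. By (7), with $\lambda=1/(2b^2)$,

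$$
\mathbb E(x-1)_+\le e^{-\lambda}\,\mathbb Ee^{\lambda x}\le2e^{-3/(8b^2)}\le\varepsilon .
$$

Integrating over $z$ gives $\mathbb E[c(S_{k-1})-1]\le\varepsilon$. Since $(1-x)_+\le n$, the conditional density in (5) satisfies

$$
1-x-n\big(c(S_{k-1})-1\big)\le\frac{(1-x)_+}{c(S_{k-1})}\le1-x+(x-1)_+ .
$$

Taking expectations, $m_k=1-\langle\mathbb ES_{k-1},\psi\rangle+r_k$ with $|r_k|\le n\varepsilon$. Let $\Sigma=q(\psi\otimes\psi)$, so that $0\preceq\Sigma\preceq b^2I$. Then

$$
\mathbb ES_k=(I-\Sigma)\,\mathbb ES_{k-1}+q(r_k\psi).
$$

Thus $\|\mathbb ES_k\|\le kn\varepsilon b$, and $|m_k-1|\le n^2\varepsilon$.

Put $\delta=n^3\varepsilon=\eta/2$. Let $Q^*$ have density

$$
1+\frac{1-\delta}\delta\sum_{k=1}^n\big(1-m_k(z_k)\big)\in[0,2]
$$

with respect to $q^{\otimes n}$, and let $Q=(1-\delta)Q^\circ+\delta Q^*$. Every marginal of $Q$ equals $q$, and its density depends only on the values $\varphi(z_k)$. For a density $f$, inequality (6) gives
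$$P_Q(f)\le(1-\delta)(1+2n\varepsilon)+2\delta\le1+\eta,$$
which is (14).

Finally, let $\|u\|=1$ and $X=\sum_k\langle u,\psi(z_k)\rangle$. Under $Q^\circ$, inequality (7) gives $1+\mathbb EX^2/2\le\mathbb E\cosh X\le2\sqrt e$, so $\mathbb EX^2\le4.6$. Under $Q^*$, we have $\mathbb EX^2\le2nb^2$. Hence $\mathbb E_QX^2\le5$. Rescaling gives
$$\operatorname{Var}_QR(\langle g,\varphi\rangle)\le\frac{20\,\|g\|^2}{b^2n^2},$$
which is (15). ∎

**Proof of Lemma 3.** Write $P=P_Q$. For real integrable $g$ and complex $t$, inequality (14) gives $|P(1+tg)|\le2(1+|t|\,\|g\|_1)^n$. By Cauchy's estimate on the circle $|t|=1/(n\|g\|_1)$, the coefficient of $t^j$ in this polynomial has absolute value at most $6(n\|g\|_1)^j$.

The coefficient of $t$ is $nq(g)$. The coefficient of $t^2$ is $B(g,g)$, where

$$
B(g,g')=\frac12\sum_{j\ne k}\mathbb E_Q\big[g(z_j)g'(z_k)\big].
$$

We draw three consequences. First, $2|B(g,g')|\le B(|g|+|g'|,|g|+|g'|)$. Normalising both functions gives

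$$
|B(g,g')|\le12n^2\|g\|_1\|g'\|_1. \tag{16}
$$

Second, if $q(g)=0$ and $n\|g\|_1\le1/2$, then

$$
|P(1+g)-1-B(g,g)|\le12(n\|g\|_1)^3. \tag{17}
$$

Third, let $q(g)=0$ and $\|g\|_\infty=\eta^{1/3}/n$. Then $1+g$ is a density, so (14) and (17) give $B(g,g)\le13\eta$. By homogeneity, every bounded centred $g$ satisfies

$$
B(g,g)\le13n^2\eta^{1/3}\|g\|_\infty^2. \tag{18}
$$

Now let $f$ be a density, and put $h=f-1$ and $s=\|\sqrt f-1\|_2$. If $s\ge\eta^{1/3}$, then $P(f)\le1+\eta\le1+\eta^{1/3}s^2$, and we are done. The case $s=0$ is trivial, so assume $0<s<\eta^{1/3}$. The Cauchy–Schwarz inequality gives $\|h\|_1\le2s\le1/(2n)$.

Put $\tau=s\eta^{-1/9}\le1$. Write $h=h_1+h_2$, where $h_1$ and $h_2$ are the centred versions of $h1_{\{|h|\le\tau\}}$ and $h1_{\{|h|>\tau\}}$. Then $\|h_1\|_\infty\le2\tau$ and $\|h_1\|_1\le4s$. Where $|h|>\tau$,

$$
\big(\sqrt f-1\big)^2\ge\frac{h^2}{4+2|h|}\ge\frac{\tau|h|}6 ,
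$$

so $\|h_2\|_1\le12s^2/\tau=12s\eta^{1/9}$. By (16) and (18),

$$
B(h,h)=B(h_1,h_1)+B(h_2,h+h_1)\le(52+864)\,n^2\eta^{1/9}s^2 .
$$

The remainder in (17) is at most $96n^3s^3\le96n^3\eta^{1/9}s^2$. Since $916n^2+96n^3\le(10n)^3$ for $n\ge2$, the lemma follows. ∎

## Appendix B. Proof of Corollary 1

Take $Q_1=q$, and let $K\ge2$. For the kernel of $H=H^1_{\rm mix}$, we have
$$\|\varphi(x)-\varphi(y)\|^2\le2\sum_l|x^{(l)}-y^{(l)}|.$$
By Markov's inequality, some cube of side $O(K)$ has mass at least $1-1/(2K)$. Divide it into cubes of side at most $1/(4dK)$. Let $\tilde\varphi$ equal the value of $\varphi$ at the centre on each small cube, and zero outside the large cube.

Then $q(\|\varphi-\tilde\varphi\|^2)\le1/K$, with $M=O(K^{2d})$. Let $Q_K$ be the sampler of Theorem 2(b). It satisfies $\mathcal G(Q_K,w)\le\mathcal G_K(w)$ for every model.

Normalise $\mu=1$, and write $w=g+(w-g)$ with $g\in H$. Theorem 2, Lemma 1 and Proposition 3 give

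$$
\mathcal G(Q_K,w)\le C_q\,\frac{\log K}{K^2}\,\|g\|^2+\frac2K\operatorname{Var}_q(w-g)+C_w\rho_w^K. \tag{19}
$$

Item 1 follows because $H$ contains all smooth compactly supported functions, and so is dense in $L^2$. Item 2 follows by choosing $g$ such that $w-g$ is constant.

For item 3, let $r=\sqrt{2\log K}$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $\{|z|\le r\}$ and to zero on $\{|z|\ge r+1\}$. Its derivatives of order at most $d$ can be bounded uniformly in $K$. For $g=w\chi$,

$$
\|g\|^2=2^{-d}\sum_J\int|\partial_Jg|^2dz=O\big((r+1)^de^{(r+1)^2/p}\big)=K^{2/p+o(1)},
$$

$$
q\big((w-g)^2\big)=O\Big(\int_{|z|>r}e^{-(1/2-1/p)|z|^2}dz\Big)=K^{-1+2/p+o(1)} .
$$

Substituting these bounds into (19) completes the proof. ∎
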